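\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sB}{\mathcal{B}}

\title{Tight Bounds for Incremental Fair Range Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair range clustering summarizes a data set by $k$ centers, with the share of each demographic group confined to a given interval. This paper asks whether one \emph{ranking} of the points can serve all values of $k$ at once. More precisely, every prefix of the ranking must respect the intervals, and for every $k$, the first $(s+o(1))k$ points must have $\ell_p$-cost within a constant factor of the best fair set of $k$ centers. We call $s$ the \emph{lag}. Without groups, lag $1$ is known to be possible.

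We show that with groups the optimal lag is exactly $e=2.718\ldots$, for every $p\in[1,\infty]$, and we attain it in polynomial time. We also determine what is gained by widening the intervals. For finite $p$, multiplying the lower bounds by $a\le 1$ and the upper bounds by $b\ge 1$ makes the optimal lag $1+\Theta(a+1/b)$. For $k$-center, the optimal lag is $1$ if and only if $a=0$ and $b\ge e$.
\end{abstract}

\section{Introduction}
The centers of a clustering are often used as a summary of the data. When the data describes people, such a summary should represent each demographic group adequately. \citet{KAM19} formalized this by prescribing the number of centers from each group. \citet{NNJ22} and \citet*{HMV23} replaced the prescribed numbers by intervals. They gave constant factor approximations for the resulting \emph{fair range clustering} problem, for the $k$-center objective and for all finite $\ell_p$-objectives respectively.

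The motivating application of \citet{HMV23} is image search, where the first $k$ results are the summary. In this application, however, it is the user who picks $k$, by deciding when to stop scrolling. The system commits to a single order, and each prefix of that order is somebody's summary. This leads to the following question.
\begin{center}
\emph{Is there one ranking in which every prefix is both fair and a good set of centers?}
\end{center}

Without groups the answer is yes: there is an order whose first $k$ points are a constant factor approximation for every $k$. This is due to \citet{Gon85} for $k$-center and to \citet{MP03} for $k$-median. With groups, the same statement fails on an instance with twelve points; see Figure~\ref{fig:example}. So the reader of a fair ranking must look at more than $k$ points to see a summary comparable to the best fair one of size $k$. We determine how many more, and how this number depends on the width of the ranges.

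\begin{figure}[ht]
\centering
\begin{tabular}{l|cccccccc}
position & $M$ & $M+1$ & $M+2$ & $M+3$ & $M+4$ & $2M$ & $3M$ & $4M$\\ \hline
red & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$\\
blue & $\circ$ & & & & & $\circ$ & $\circ$ & $\circ$
\end{tabular}
\caption{Twelve points on a line, where $M$ is large and half of the centers must come from each group. A fair choice of four centers at $M,2M,3M,4M$ costs at most $10$. With eight centers the optimal cost is $0$, and the only fair solution attaining it consists of the blue points and the red points at $M+1,\dots,M+4$. A fair subset of size four of this solution has only two blue points. It therefore misses one of $2M,3M,4M$ and costs at least $M-4$. So no fair ranking has a bounded approximation factor at both $k=4$ and $k=8$.}
\label{fig:example}
\end{figure}

Formally, let $(P,d)$ be a finite metric space, in which several points may share a location, and let $P=P_1\uplus\cdots\uplus P_\ell$. The cost of $C\subseteq P$, denoted $\cost(C)$, is the $\ell_p$-norm of the vector $(d(v,C))_{v\in P}$. Each group has a range of shares $[\alpha_i,\beta_i]\subseteq[0,1]$ with rational endpoints. For $0\le a\le 1\le b$, a set $C$ of size $m$ is \emph{$(a,b)$-fair} if
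\[
\lfloor a\alpha_i m\rfloor\le |C\cap P_i|\le\lceil b\beta_i m\rceil\qquad\text{for all } i\in[\ell].
\]
A set is \emph{fair} if it is $(1,1)$-fair, and $\opt_k$ is the minimum cost of a fair set of size $k$. A \emph{ranking} is a sequence of $K$ distinct points, where $K$ is part of the input, and $R_m$ denotes the set of its first $m$ points. The ranking is fair, or $(a,b)$-fair, if every $R_m$ is.

We assume that there are enough points to fill the ranking: we are given positive shares $\lambda_i\in[\alpha_i,\beta_i]$ with $\sum_i\lambda_i=1$ and $|P_i|\ge\lambda_iK$. For example, if each range contains the population share $|P_i|/|P|$, then we may take $K=|P|$.

\paragraph{Our contributions.}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $p\in[1,\infty]$, one can compute in polynomial time a fair ranking such that
\[
\cost(R_m)\le O(1)\cdot\opt_k\qquad\text{whenever}\qquad ek+O(\log^4 2k)\le m\le K .
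\]
The statement is false with any smaller constant in place of $e$, even for points on a line and with unlimited running time.
\end{theorem}

The algorithm is a deterministic reduction that turns a $\rho$-approximation for fair range clustering into a ranking with approximation factor $56\rho$. No range is violated at any prefix. The constant in the additive term is $O(\ell/\lambda_{\min})$, where $\lambda_{\min}=\min_i\lambda_i$. We have not optimized these constants, and the additive term dominates for short prefixes.

Ranges were introduced because a little slack in the group counts can greatly improve a clustering. We next ask what slack does for a ranking. We allow the ranking to be $(a,b)$-fair, while $\opt_k$ keeps the original ranges. Say that a lag $s\ge1$ is \emph{achievable} if for all $\ell,\alpha,\beta,\lambda$ there is a constant $c\ge 1$ such that every instance has an $(a,b)$-fair ranking with
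\begin{equation}\label{eq:achievable}
\cost(R_m)\le c\cdot\opt_k\qquad\text{whenever}\qquad sk+c\le m\le K.
\end{equation}
Let $s_p(a,b)$ be the infimum of the achievable lags.

\begin{theorem}\label{thm:tradeoff}
Let $0\le a\le1\le b<\infty$.
\begin{enumerate}
\item[(i)] If $a=1$ or $b=1$, then $s_p(a,b)=e$ for every $p\in[1,\infty]$.
\item[(ii)] If $p<\infty$, then $s_p(a,b)=1+\Theta(a+1/b)$. Specifically, for $a<1$,
\[
\max\Big\{\frac eb,\ 1+\frac1{4b+1},\ 1+\frac a6\Big\}\le s_p(a,b)\le\min\Big\{e,\ \frac{1+e/b}{1-a}\Big\}.
\]
\item[(iii)] For $k$-center, $s_\infty(0,b)=\max\{1,e/b\}$, and $s_\infty(a,b)>1$ whenever $a>0$.
\end{enumerate}
For fixed rational $a$ and $b$, the upper bounds are attained in polynomial time, with approximation factor at most $60\rho$ and additive term $O(\log^4 2k)$.
\end{theorem}

Thus, relaxing only one end of the ranges gains nothing in the worst case. For $k$-median and $k$-means, lag $1+\varepsilon$ requires relaxing both ends by a factor of $\Theta(1/\varepsilon)$, and this suffices.

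Our algorithm starts from a fair solution for each size. The main structural step threads these unrelated solutions into disjoint \emph{tracks}. Each track has one center in every solution from some size on, and a center can be replaced by any later center of its track at a constant factor loss. Each track can therefore decide separately which solutions to take its centers from. We let each track follow the randomized strategy for online bidding \citep{CKNY08}. In expectation we then use at most a $1/h$ fraction of the solution of size $h$, and this holds \emph{within every group}, which is what preserves fairness. Iterative rounding chooses one outcome per track while nearly preserving all group counts at all times. Finally, a scheduling argument puts the chosen points in a fair order.

Section~\ref{sec:description} constructs the tracks and the fractional solution, and Section~\ref{sec:rounding} turns them into a ranking. Section~\ref{sec:lower} proves the lower bounds and completes the proofs of both theorems.

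\paragraph{Other related work.}
Fair selection of centers has been studied with exact quotas \citep{KAM19,JNN20}, with matroid constraints \citep{KKNSS11}, with capacities \citep{GT25}, and together with fairness inside the clusters \citep{FHHS26}. These works fix $k$ in advance. Nested solutions for all $k$ have been studied without groups \citep{Gon85,MP03,CKNY08,LNRW10,Koz26}. Group constraints on prefixes are standard in fair ranking \citep{CSV18,CDKS22,AY26}, where the objective is a sum of item utilities or a distance to given rankings. We are not aware of earlier work that combines such constraints with a clustering objective.

\begin{remark}
The closest earlier result is on size-competitive medians, due to \citet{CKNY08}. Concatenating solutions of sizes $1,2,4,\dots$ gives lag $4$ with no loss in cost. Using randomly shifted powers of $e$ gives lag $e$ in expectation for each fixed $k$, although no single outcome has this guarantee for all $k$. They show that both constants are optimal when the cost must be at most the optimum. These lower bounds disappear once a constant factor loss in cost is allowed, since then lag $1$ is possible. Theorem~\ref{thm:main} shows that fairness creates a barrier at $e$ which survives every constant approximation factor, and that a single ranking reaches this barrier for all $k$ simultaneously.
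\end{remark}

\section{Description of Our Algorithm}\label{sec:description}
We use the following results as a black box.

\begin{theorem}[\citealp{HMV23}, for $p<\infty$; \citealp{NNJ22}, for $p=\infty$]\label{thm:blackbox}
Given $k$ and feasible integer lower and upper bounds on the number of centers from each group, one can find in polynomial time a set of $k$ centers that obeys the bounds and whose cost is within a factor $\rho=O(1)$ of the best such set.
\end{theorem}

A fair set of size $k$ exists for every $k\le K$, because the numbers $\lambda_ik$ can be rounded up or down to integers with sum $k$. Let $C_k$ be the fair set returned by Theorem~\ref{thm:blackbox}. We write $H_h=\sum_{i=1}^h1/i$, with $H_0=0$, and $\sB(v,r)=\{u\in P: d(u,v)\le r\}$. The convex set of admissible share vectors is
\[
\Lambda=\Big\{\mu\in\mathbb R^\ell:\ \alpha_i\le\mu_i\le\beta_i\text{ for all }i,\ \ \sum_i\mu_i=1\Big\}.
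\]

\subsection{Reducing the number of solutions}
As in \citep{CKNY08,LNRW10}, we keep only solutions whose costs decrease geometrically. Let $O_1=C_1$. For $2\le k\le K$, let $O_k=C_k$ if $\cost(C_k)<\cost(O_{k-1})/2$, and let $O_k=O_{k-1}$ otherwise. For $k>K$, let $O_k=O_K$. Each $O_k$ is a nonempty fair set of size at most $k$, and $\cost(O_k)\le2\rho\cdot\opt_k$ for $k\le K$. Define
\[
r_k(v):=\max_{h\ge k}d(v,O_h).
\]

\begin{observation}\label{obs:radii}
For every $k\le K$, $\|r_k\|_p\le4\rho\cdot\opt_k$.
\end{observation}
\begin{proof}
Bound the maximum by the sum over the distinct sets among $O_k,O_{k+1},\dots$. Each of these sets costs at most half as much as the previous one. By the triangle inequality for the norm, $\|r_k\|_p\le2\cost(O_k)$.
\end{proof}

\begin{observation}\label{obs:shares}
For every $h\ge1$, there is $\nu^h\in\Lambda$ with $|O_h\cap P_i|\le h\nu^h_i+\ell$ for all $i$.
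\end{observation}
\begin{proof}
Let $k=|O_h|\le h$ and $x_i=|O_h\cap P_i|$. Let $y_i$ be the point of $[\alpha_ik,\beta_ik]$ closest to $x_i$. By fairness, $|y_i-x_i|\le1$. Since $\sum_i\alpha_i\le1\le\sum_i\beta_i$, we can move $y$ to a vector $y'\in k\Lambda$ by only raising coordinates or by only lowering them. In the first case $y'_i\ge x_i-1$. In the second case the total decrease is $\sum_{i'}(y_{i'}-x_{i'})$, so $y'_i\ge x_i-\sum_{i'\ne i}(y_{i'}-x_{i'})\ge x_i-\ell$. Take $\nu^h=y'/k$.
\end{proof}

\subsection{Constructing disjoint tracks}
The ball $\sB(v,r_k(v))$ contains a center of $O_h$ for every $h\ge k$. We maintain a well-separated family of such balls, each held by a \emph{track}, and let them shrink as $k$ grows. Well-separated balls are familiar from \citet{CGTS02}, and sequences of shrinking balls from \citet{MP03}. Here their purpose is to make the centers of different solutions interchangeable.

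We identify a ball with the pair $(v,r)$. Two balls $(v,r)$ and $(v',r')$ \emph{conflict} if
\[
d(v,v')\le r+r'+\min\{r,r'\}.
\]
Balls that do not conflict are disjoint, and every ball conflicts with itself.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\FOR{round $k=1$ to $K$}
\FORALL{$v\in P$}
\STATE $r\leftarrow r_k(v)$, and $J\leftarrow$ the set of tracks whose ball conflicts with $(v,r)$
\IF{$J=\emptyset$}
\STATE {\bf create} a track $j$ holding $(v,r)$, with birth time $\tau_j\leftarrow k$
\ELSIF{every track in $J$ holds a ball of radius greater than $4r$}
\STATE {\bf replace} the ball of a track in $J$ by $(v,r)$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{Constructing Tracks.}\label{alg:tracks}
\end{algorithm}

\begin{theorem}\label{thm:tracks}
For every track $j$ of Algorithm~\ref{alg:tracks} and every $h\ge\tau_j$, we can choose a center $f_{j,h}\in O_h$ so that the following hold.
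\begin{enumerate}
\item[(P1)] For each $h$, the centers $f_{j,h}$ of the tracks with $\tau_j\le h$ are distinct. In particular, there are at most $h$ such tracks.
\item[(P2)] Let $k\le K$. Suppose that for every track $j$ with $\tau_j\le k$, the set $A\subseteq P$ contains $f_{j,h}$ for some $h\ge k$, where $h$ may depend on $j$. Then $\cost(A)\le56\rho\cdot\opt_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
First, we show by induction that the balls of two different tracks never conflict. Creating a track preserves this. Suppose that at a replacement, $J$ contains two tracks, holding $(v',r')$ and $(v'',r'')$. Both radii exceed $4r$, so
\[
d(v',v'')\le(r'+2r)+(r''+2r)<r'+r''+\min\{r',r''\},
\]
contrary to the induction hypothesis. Hence $|J|=1$, and the replacement removes the only ball in conflict with $(v,r)$.

Next, when $(v,r)$ replaces $(v',r')$, we have $d(v,v')+2r\le r'+4r<2r'$, and so $\sB(v,2r)\subseteq\sB(v',2r')$. Consequently, once a track holds $(v',r')$, all the balls it holds from then on lie inside $\sB(v',2r')$.

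At the end of round $\min\{h,K\}$, track $j$ holds a ball $(v,r_k(v))$ with $k\le h$. This ball contains a point of $O_h$, which we take as $f_{j,h}$. The balls held at that moment are disjoint, so (P1) holds.

For (P2), fix $v\in P$ and let $r=r_k(v)$. Just after $v$ is processed in round $k$, some track $j$ holds a ball $(v',r')$ that conflicts with $(v,r)$ and has $r'\le4r$. (This ball may be $(v,r)$ itself.) Then $\tau_j\le k$, and for every $h\ge k$,
\begin{align*}
d(v,f_{j,h})&\le d(v,v')+2r'&&\rhd\ f_{j,h}\in\sB(v',2r')\\
&\le 2r+3r'&&\rhd\text{ the two balls conflict}\\
&\le14r.
\end{align*}
Thus $d(v,A)\le14r_k(v)$ for all $v$, and Observation~\ref{obs:radii} completes the proof.
\end{proof}

\subsection{Constructing a fractional solution}
Think of $k$ as time. By (P2), buying $f_{j,h}$ takes care of track $j$ until time $h$. A larger index $h$ lasts longer. However, if many tracks buy from a much larger solution, then their centers may all come from one group. We balance the two effects with a discrete form of the randomized bidding strategy in \citep{CKNY08}. For $\xi\in[0,1)$, let
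\[
Z_\xi:=\{h\ge1:\ (H_{h-1},H_h]\text{ contains a point of }\xi+\mathbb Z\}.
\]
For uniformly random $\xi$, we have $\Pr[h\in Z_\xi]=1/h$. Moreover,
\begin{equation}\label{eq:gap}
Z_\xi\cap[t,et]\ne\emptyset\qquad\text{for every $\xi$ and every integer }t\ge1,
\end{equation}
because $H_{\lfloor et\rfloor}-H_{t-1}\ge\ln((\lfloor et\rfloor+1)/t)>1$.

Fix an integer $\gamma\ge1$; Theorem~\ref{thm:main} uses $\gamma=1$. The \emph{plan} of track $j$ with offset $\xi$ is the following list of purchases.
\begin{itemize}
\item At time $\tau_j$, buy $f_{j,h}$ for the least $h\in Z_\xi$ with $h\ge\gamma\tau_j$.
\item Whenever the last index bought is $h<K$, buy $f_{j,h'}$ at time $h+1$, where $h'$ is the next element of $Z_\xi$. We call such a purchase a \emph{renewal}.
\end{itemize}
By each time $t\in[\tau_j,K]$, the plan has bought an index that is at least $t$. By~\eqref{eq:gap}, all indices bought by then are at most
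\[
W_t:=\lfloor e\gamma t\rfloor.
\]

Our fractional solution gives each track the distribution over plans induced by a uniform $\xi$. The plan depends only on the position of $\xi$ among the fractional parts of $H_0,\dots,H_{W_K}$. So this distribution has $O(\gamma K)$ plans, with rational probabilities, and can be written down in polynomial time.

Put $P_0:=P$. For $0\le i\le\ell$, let $N_i(t)$ be the number of purchases from $P_i$ made by all tracks up to time $t$, counted with multiplicity.

\begin{lemma}\label{lem:fractional}
For every $t\le K$, there is $\mu^t\in\Lambda$ such that
\[
\E[N_i(t)]\le W_t\mu^t_i+\ell H_{W_t}\quad\text{for all }i\in[\ell],\qquad\text{and}\qquad\E[N_0(t)]\le(1+1/\gamma)t.
\]
\end{lemma}
\begin{proof}
Track $j$ buys index $h$ at most once, and with probability at most $1/h$. Therefore, for $i\in[\ell]$,
\begin{align*}
\E[N_i(t)]&\le\sum_{h=1}^{W_t}\frac{|O_h\cap P_i|}{h}&&\rhd\text{ by (P1)}\\
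&\le\sum_{h=1}^{W_t}\nu^h_i+\ell H_{W_t}&&\rhd\text{ by Observation~\ref{obs:shares}.}
\end{align*}
Let $\mu^t$ be the average of $\nu^1,\dots,\nu^{W_t}$, which lies in $\Lambda$ by convexity.

By (P1), at most $t$ tracks make their first purchase by time $t$. Track $j$ renews at time $h+1$ only if $h\in Z_\xi$ and $\tau_j\le h/\gamma$. Again by (P1), the expected number of renewals at time $h+1$ is at most $(h/\gamma)\cdot(1/h)=1/\gamma$. Summing over $h<t$ gives the second bound.
\end{proof}

\section{Rounding Algorithm}\label{sec:rounding}
We first choose one plan for each track, which gives nested sets of centers. We then order these centers, adding other points where the ranges require them.

\subsection{Constructing nested integral solutions}
We use the iterative rounding method of \citet{BF81} and \citet{KLRTVV87}. The tolerances grow with time, so that the error at time $t$ does not depend on $K$. Let
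\[
\Delta_t:=\ell H_{W_t}+48\lfloor\log_2 2t\rfloor^4 .
\]

\begin{lemma}\label{lem:nested}
In polynomial time, we can find sets $A_1\subseteq\cdots\subseteq A_K\subseteq P$ such that for every $t\le K$,
\begin{enumerate}
\item[(Q1)] $\cost(A_t)\le56\rho\cdot\opt_t$,
\item[(Q2)] $|A_t\cap P_i|\le W_t\mu^t_i+\Delta_t$ for all $i\in[\ell]$, and
\item[(Q3)] $|A_t|\le(1+1/\gamma)t+\Delta_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose one plan per track and let $A_t$ be the set of points bought by time $t$. By (P2), any choice satisfies (Q1). By Lemma~\ref{lem:fractional}, it remains to ensure that every $N_i(t)$ exceeds its expectation by at most $48\lfloor\log_22t\rfloor^4$.

\medskip\noindent\textbf{Step 1. Setting up the constraints.}
For $q\ge0$, \emph{epoch} $q$ consists of the integers in $[2^q,2^{q+1})$. Its \emph{dyadic intervals} are the epoch itself, its two halves, their halves, and so on down to single integers. Each time in epoch $q$ lies in $q+1$ of them.

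A plan makes at most three purchases per epoch. Indeed, epoch $0$ has no renewals. For $q\ge1$, the renewals in epoch $q$ correspond to elements $h\in Z_\xi$ with $2^q-1\le h\le2^{q+1}-2$. Over this range of $h$, the intervals $(H_{h-1},H_h]$ form a half-open interval of length at most $2^q/(2^q-1)\le2$. It contains at most two points of $\xi+\mathbb Z$, so there are at most two renewals, besides the first purchase.

Introduce a variable $y_\sigma$ for each pair $\sigma$ of a track and one of its plans, initially equal to the probability of that plan. Introduce a \emph{constraint} $\kappa=(i,I)$ for each $0\le i\le\ell$ and each dyadic interval $I$ that meets $[K]$. Let $g_{\kappa\sigma}$ be the number of purchases that $\sigma$ makes from $P_i$ during $I$. The \emph{load} of $\kappa$ is $\sum_\sigma g_{\kappa\sigma}y_\sigma$. Its \emph{tolerance} is $E_\kappa=24(q+1)^3$, where $q$ is the epoch of $I$. A purchase in epoch $q$ counts in $2(q+1)$ constraints, so for every $\sigma$,
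\begin{equation}\label{eq:column}
\sum_\kappa\frac{g_{\kappa\sigma}}{E_\kappa}\le\sum_{q\ge0}\frac{3\cdot2(q+1)}{24(q+1)^3}=\frac{\pi^2}{24}<\frac12 .
\end{equation}

\noindent\textbf{Step 2. Rounding the variables.}
Let $V=\{\sigma:0<y_\sigma<1\}$, and suppose that $V\neq\emptyset$. Call $\kappa$ \emph{active} if $\sum_{\sigma\in V}g_{\kappa\sigma}>E_\kappa$. Summing~\eqref{eq:column} over $V$ shows that fewer than $|V|/2$ constraints are active. The variables of each track sum to $1$, so at most $|V|/2$ tracks have a variable in $V$. Hence there is a nonzero direction, supported on $V$, that preserves the sum of each track and the load of each active constraint. Move $y$ in this direction until a variable of $V$ reaches $0$ or $1$, and repeat. The set $V$ shrinks in each iteration, so we end with one plan per track.

The load of $\kappa$ is unchanged while $\kappa$ is active. From the first moment at which $\kappa$ is inactive, only the variables then in $V$ can change, each by less than $1$ in total. So the final load exceeds the initial load by at most $E_\kappa$.

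Finally, let $t$ lie in epoch $q$, so that $q+1=\lfloor\log_22t\rfloor$. The set $[t]$ is a disjoint union of $q$ whole epochs and at most $q+1$ dyadic intervals of epoch $q$. Thus $N_i(t)$ exceeds its expectation by at most $(2q+1)\cdot24(q+1)^3\le48(q+1)^4$.
\end{proof}

\subsection{Constructing a fair ranking}
\citet{EMNTT20} characterized the sets that can be extended to a set obeying given ranges. The next lemma shows that when the ranges grow proportionally, a similar condition lets us extend a whole chain of sets at once.

\begin{lemma}\label{lem:schedule}
Let $S_1\subseteq\cdots\subseteq S_K\subseteq P$ satisfy, for every $m\le K$,
\begin{equation}\label{eq:extendable}
|S_m\cap P_i|\le b\beta_im\quad\text{for all }i\in[\ell],\qquad\text{and}\qquad\sum_{i\in[\ell]}\max\{|S_m\cap P_i|,\,a\alpha_im\}\le m.
\end{equation}
Then we can find in polynomial time an $(a,b)$-fair ranking with $S_m\subseteq R_m$ for all $m$.
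\end{lemma}
\begin{proof}
Order each $P_i$ so that every $S_m\cap P_i$ is an initial segment. Define the nondecreasing functions
\[
L_i(m)=\max\{|S_m\cap P_i|,\lfloor a\alpha_im\rfloor\},\qquad U_i(m)=\lceil b\beta_im\rceil .
\]
Then $L_i(m)\le\min\{|P_i|,b\beta_im\}$ and $\sum_iL_i(m)\le m$. The $x$-th point of $P_i$ is \emph{released} at the first $m$ with $x\le U_i(m)$. It is \emph{due} at the first $m\le K$ with $x\le L_i(m)$, or at $\infty$ if there is no such $m$.

We use the earliest-deadline-first rule: for $m=1,\dots,K$, position $m$ receives an unused released point with the earliest due date. Such a point exists, since $\sum_i\min\{|P_i|,U_i(m)\}\ge\sum_i\lambda_im=m$ points are released by time $m$. Only released points are used, so the upper bounds hold. If all due dates are met, then $R_m$ contains the first $L_i(m)$ points of each $P_i$. This gives both the lower bounds and $S_m\subseteq R_m$.

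Suppose that a point $u$ is due at $m\le K$ but $u\notin R_m$. Let $m'$ be the last position up to $m$ whose point is due after $m$, with $m'=0$ if there is none. Then $u$ and the points in positions $m'+1,\dots,m$ are all due by $m$. By the selection rule, none of them was released by $m'$. Let $I=\{i:L_i(m)>U_i(m')\}$ and $z=\sum_{i\in I}b\beta_i$. Counting these points by group,
\[
m-m'+1\le\sum_{i\in I}\big(L_i(m)-U_i(m')\big)\le\min\{1,z\}\,m-zm'\le\min\{1,z\}(m-m'),
\]
which is a contradiction.
\end{proof}

We can now state all of our upper bounds in explicit form.

\begin{theorem}\label{thm:upper}
Let $T_0(t)=W_t+\Delta_t/\lambda_{\min}$. In each case below, we can compute an $(a,b)$-fair ranking with $\cost(R_m)\le\rho'\cdot\opt_k$ whenever $T(k)\le m\le K$. The running time is polynomial for fixed $\gamma$ and fixed rational $a,b$.
\begin{enumerate}
\item[(A)] $a=b=\gamma=1$, with $\rho'=56\rho$ and $T=T_0$.
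\item[(B)] $a<1$, with $\rho'=56\rho$ and $T(t)=\max\{T_0(t)/b,\ ((1+1/\gamma)t+\Delta_t)/(1-a)\}$.
\item[(C)] $p=\infty$, $a=0$ and $\gamma=1$, with $\rho'=60\rho$ and $T(t)=\max\{T_0(t)/b,\ t\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S_m=A_t$ for the largest $t$ with $T(t)\le m$, and let $S_m=\emptyset$ if there is no such $t$. If $T(k)\le m$, then $A_k\subseteq S_m$. By (Q1) and Lemma~\ref{lem:schedule}, it suffices to verify~\eqref{eq:extendable}. The empty set satisfies it because $\sum_i\alpha_i\le1$. So let $S_m=A_t$ with $T(t)\le m$.

(A) Define $\nu$ by $m\nu=W_t\mu^t+(m-W_t)\lambda$. By convexity, $\nu\in\Lambda$. Since $(m-W_t)\lambda_i\ge\Delta_t$, property (Q2) gives $|A_t\cap P_i|\le m\nu_i$. Both conditions now follow from $\alpha_i\le\nu_i\le\beta_i$ and $\sum_i\nu_i=1$.

(B) By (Q2) and $\beta_i\ge\lambda_{\min}$, we have $|A_t\cap P_i|\le\beta_iT_0(t)\le b\beta_im$. By (Q3), the sum in~\eqref{eq:extendable} is at most $|A_t|+am\le m$.

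(C) Here we first thin out the sets $A_t$. Let $A'_0=\emptyset$. Let $A'_t$ be a maximal set with $A'_{t-1}\subseteq A'_t\subseteq A_t$ whose pairwise distances exceed $2\cost(O_t)$. This is well defined because $\cost(O_t)$ is nonincreasing. Since $p=\infty$, every point of $A'_t$ is within $\cost(O_t)$ of a center of $O_t$, and no two of them can share that center. Hence $|A'_t|\le t$. By maximality,
\[
\cost(A'_t)\le\cost(A_t)+2\cost(O_t)\le60\rho\cdot\opt_t.
\]
Now use $A'_t$ in place of $A_t$. The first condition of~\eqref{eq:extendable} holds as in (B), and the second reads $|A'_t|\le m$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Fix $p,a,b$ and an achievable lag $s$. All instances in this section lie on the real line and have $\alpha=\beta=\lambda$. Once the shares are fixed, so is the constant $c$ in~\eqref{eq:achievable}. Each construction has a size parameter $N$, and $O(1)$ denotes a quantity bounded independently of $N$.

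\subsection{Bounds for every objective}
We use $\ell$ groups, each with share $1/\ell$. Let $X_1,\dots,X_J\subseteq[\ell]$ be nonempty \emph{lists}. Call a pair of positive integers $(j,q)$ \emph{feasible} if we can pick one group from each of $X_1,\dots,X_j$ without picking any group more than $q$ times.

\begin{lemma}\label{lem:lists}
For every $K$, there is an instance with disjoint sets of points, called sites $1,\dots,J$, where site $j$ has one point of each group in $X_j$, and an $(a,b)$-fair ranking of it with the following property. If $(j,q)$ is feasible and $m=\lceil s\ell q+c\rceil\le K$, then $R_m$ meets each of the sites $1,\dots,j-1$.
\end{lemma}
\begin{proof}
Place site $j$ at $M^{-j}$, and add $K$ points of each group at the origin. The number $n$ of points does not depend on $M$, so we may take $M>2cn$. Consider a ranking that satisfies~\eqref{eq:achievable}.

If $(j,q)$ is feasible, pick the corresponding points from sites $1,\dots,j$, and add points at the origin until each group has exactly $q$. This set is fair, and every point is within $M^{-j}$ of it. Hence $\cost(R_m)\le c\cdot\opt_{\ell q}\le cnM^{-j}$. On the other hand, a set that misses a site $j'<j$ costs at least $M^{-j'}/2\ge M^{1-j}/2>cnM^{-j}$.
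\end{proof}

The next proof uses harmonic weights, as does the dual solution for randomized bidding in \citep{CKNY08}. Here they enter through Hall's condition.

\begin{lemma}\label{lem:lower-e}
We have $s\ge e/b$. If $a=1$, then $s\ge e$.
\end{lemma}
\begin{proof}
Let $\ell\ge 2$, and let $N$ be a multiple of $\ell!$. The sites come in blocks $h=\ell,\ell-1,\dots,2$, in this order. Block $h$ has $N/h$ sites, each with list $[h]$. Let $j_h$ be the last site of block $h$, and let $q_h=\lceil N/(e(h-1))\rceil$.

We claim that $(j_h,q_h)$ is feasible. The lists are nested, so by Hall's theorem it suffices to check, for $h\le g\le\ell$, that at most $gq_h$ of the first $j_h$ lists are contained in $[g]$. Their number is
\begin{align*}
\sum_{i=h}^g\frac Ni\le N\ln\frac g{h-1}\le\frac{Ng}{e(h-1)}\le gq_h&&\rhd\ \ln x\le x/e.
\end{align*}

Let $m_h=\lceil s\ell q_h+c\rceil$ for $h\ge2$, and let $K=m_1=m_2$. Then $m_1\ge\cdots\ge m_\ell$. By Lemma~\ref{lem:lists}, in each site of block $h$ other than $j_h$ we can mark one point of $R_{m_h}$. A marked point of group $i$ lies in a block $h\ge i$, and hence in $R_{m_i}$. Counting the marked points by group,
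\begin{equation}\label{eq:count}
N(H_\ell-1)-\ell\le\sum_{i=1}^\ell|R_{m_i}\cap P_i|\le\sum_{i=1}^\ell\Big\lceil\frac{bm_i}{\ell}\Big\rceil=\frac{bsN}{e}(1+H_{\ell-1})+O(1).
\end{equation}
Letting $N\to\infty$ gives $bs\ge e(H_\ell-1)/(H_{\ell-1}+1)$. Letting $\ell\to\infty$ gives $bs\ge e$.

If $a=1$, the lower bounds of the other groups imply $|R_m\cap P_i|\le m-(\ell-1)\lfloor m/\ell\rfloor\le m/\ell+\ell$. Using this in~\eqref{eq:count} gives the same conclusion with $1$ in place of $b$.
\end{proof}

\begin{lemma}\label{lem:lower-floor}
For every $\ell\ge2$, we have $s\ge1+(a-1/H_\ell)/\ell$.
\end{lemma}
\begin{proof}
Let $N$ be a multiple of $\ell!$, and let $k_h=N\ell/h$ for $h\in[\ell]$. The first $N=k_\ell$ sites have list $[\ell]$. For $h<\ell$, the sites $k_{h+1}+1,\dots,k_h$ have list $\{h+1,\dots,\ell\}$.

The pair $(k_h,N/h)$ is feasible. To see this, divide the first $N$ sites equally among groups $1,\dots,h$. The other sites up to $k_h$ have nested lists that avoid these groups. They satisfy Hall's condition, because for $h\le g<\ell$ the number of their lists contained in $\{g+1,\dots,\ell\}$ is $k_g-N=(\ell-g)N/g\le(\ell-g)N/h$.

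Let $m_h=\lceil sk_h+c\rceil$, and apply Lemma~\ref{lem:lists} with $K=m_1$. In each site that the ranking meets, mark the point that is ranked first. Let $x_h$ be the number of marked points of group $h$ in the first $N$ sites, so that $\sum_hx_h\le N$. The set $R_{m_h}$ consists of the marked points of sites $1,\dots,k_h-1$ and of $m_h-k_h+1$ other points. Among these sites, only the first $N$ can contain group $h$. Hence
\[
x_h\ge\lfloor am_h/\ell\rfloor-(m_h-k_h+1)\ge\big(a-(s-1)\ell\big)\frac Nh-O(1).
\]
Summing over $h$ and letting $N\to\infty$ gives $1\ge(a-(s-1)\ell)H_\ell$.
\end{proof}

\subsection{Bounds for finite $p$}
When $p$ is finite, a location with many points may need a center exactly at that location. A nearby center, chosen earlier for the sake of fairness, then wastes a position. Two groups suffice to exploit this.

\begin{lemma}\label{lem:lower-finite}
If $p<\infty$, then $s\ge1+1/(4b+1)$ and $s\ge1+a/6$.
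\end{lemma}
\begin{proof}
Let the red group have a rational share $\theta\in(0,1)$, and the blue group the share $1-\theta$. Choose $N$ so that $\theta N$ and $N':=N/\theta$ are integers. Let $m=\lceil sN+c\rceil$ and $K=\lceil sN'+c\rceil$. A \emph{heavy site} consists of $w$ points of one group at one location, where $w>\max\{K,(cN)^p\}$.

There are $N$ \emph{towns}. Town $j$ has a red heavy site at $jM$ and one blue point, its \emph{decoy}, at $jM+1$. In addition, town $1$ has $N'-N$ blue heavy sites, at $M-1,\dots,M-(N'-N)$. Let $n$ be the number of points, and choose an integer $M>cnN'+1$. Each town has diameter at most $N'$, and different towns are at least $M-1$ apart.

Taking a red point from $\theta N$ towns and the decoy from the others shows that $\opt_N\le nN'$. So in a ranking that satisfies~\eqref{eq:achievable}, the prefix $R_m$ meets every town.

Taking one point from each heavy site shows that $\opt_{N'}\le N$. A set that misses a heavy site costs at least $w^{1/p}>cN$. So $R_K$ meets all $N'$ heavy sites, and therefore contains at most $K-N'$ decoys.

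In towns $2,\dots,N$, the only blue points are the decoys. Thus the number $y$ of red points in $R_m$ is at least $N-1-(K-N')$. By $(a,b)$-fairness, $y\le\lceil b\theta m\rceil$ and $y\le m-\lfloor a(1-\theta)m\rfloor$. Dividing by $N$ and letting $N\to\infty$,
\[
1-\frac{s-1}{\theta}\le s\cdot\min\{b\theta,\ 1-a(1-\theta)\}.
\]
As $\theta\to1/(2b)$, the first term of the minimum gives $s\ge(4b+2)/(4b+1)$. For $\theta=1/2$, the second gives $s\ge1/(1-a/6)\ge1+a/6$.
\end{proof}

It remains to combine the upper and lower bounds.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:tradeoff}]
For fixed $\gamma$, we have $\Delta_t=O(\ell\log^42t)$ and $T_0(t)=e\gamma t+O(\ell\lambda_{\min}^{-1}\log^42t)$. Moreover, a guarantee that holds for all $m\ge sk+O(\log^42k)$ makes every lag greater than $s$ achievable.

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:upper}(A) and from Lemma~\ref{lem:lower-e} with $a=b=1$. A fair ranking is also $(a,b)$-fair, so $s_p(a,b)\le e$ for all $a$ and $b$. Together with Lemma~\ref{lem:lower-e}, this proves part (i) of Theorem~\ref{thm:tradeoff}.

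For (ii), apply Theorem~\ref{thm:upper}(B) with $\gamma=\lceil b/e\rceil$. Both $e\gamma/b$ and $1+1/\gamma$ are at most $1+e/b$, which gives the upper bound. The lower bounds are Lemmas~\ref{lem:lower-e} and~\ref{lem:lower-finite}. In particular, $s_p(a,b)-1$ is at least $\max\{a/6,1/(5b)\}$. It is at most $2(a+e/b)$ if $a\le1/2$, and at most $e-1\le2(e-1)a$ otherwise. Hence it is $\Theta(a+1/b)$.

For (iii), Theorem~\ref{thm:upper}(C) and Lemma~\ref{lem:lower-e} give $s_\infty(0,b)=\max\{1,e/b\}$. If $a>0$, apply Lemma~\ref{lem:lower-floor} with any fixed $\ell$ such that $H_\ell>1/a$.
\end{proof}

\section*{Conclusion}
One ranking can be fair at every prefix and compete with the optimal fair range clustering of every size. The price is a lag of exactly $e$. For finite $p$, it falls to $1+\Theta(a+1/b)$ when the ranges are widened. Parts (A) and (B) of Theorem~\ref{thm:upper} use only that the objective is a monotone norm of the distances, so they apply to any such objective whose fixed-$k$ problem can be approximated. Our lower bound approaches $e$ as the number of groups grows. The optimal lag for a fixed number of groups remains open, as does the exact value of $s_p(a,b)$ for general $a$ and $b$.

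\begin{thebibliography}{99}\small

\bibitem[Ando and Yokoi(2026)]{AY26}
S.~Ando and Y.~Yokoi. Ranking and rank aggregation with matroid prefix constraints. arXiv:2607.07153, 2026.

\bibitem[Beck and Fiala(1981)]{BF81}
J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1), 1981.

\bibitem[Celis et~al.(2018)]{CSV18}
L.~E. Celis, D.~Straszak, and N.~K. Vishnoi. Ranking with fairness constraints. In \emph{ICALP}, 2018.

\bibitem[Chakraborty et~al.(2022)]{CDKS22}
D.~Chakraborty, S.~Das, A.~Khan, and A.~Subramanian. Fair rank aggregation. In \emph{NeurIPS}, 2022.

\bibitem[Charikar et~al.(2002)]{CGTS02}
M.~Charikar, S.~Guha, \'E.~Tardos, and D.~B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. \emph{Journal of Computer and System Sciences}, 65(1), 2002.

\bibitem[Chrobak et~al.(2008)]{CKNY08}
M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young. Incremental medians via online bidding. \emph{Algorithmica}, 50(4), 2008.

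\bibitem[El~Halabi et~al.(2020)]{EMNTT20}
M.~El~Halabi, S.~Mitrovi\'c, A.~Norouzi-Fard, J.~Tardos, and J.~Tarnawski. Fairness in streaming submodular maximization: Algorithms and hardness. In \emph{NeurIPS}, 2020.

\bibitem[Funk et~al.(2026)]{FHHS26}
N.~Funk, A.~Hennes, J.~Hillebrand, and S.~Sturm. Constant-factor approximations for doubly constrained fair $k$-center, $k$-median and $k$-means. arXiv:2604.16061, 2026.

\bibitem[Gadekar and Thejaswi(2025)]{GT25}
A.~Gadekar and S.~Thejaswi. Capacitated fair-range clustering: Hardness and approximation algorithms. arXiv:2505.15905, 2025.

\bibitem[Gonzalez(1985)]{Gon85}
T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38, 1985.

\bibitem[Hotegni et~al.(2023)Hotegni, Mahabadi, and Vakilian]{HMV23}
S.~S. Hotegni, S.~Mahabadi, and A.~Vakilian. Approximation algorithms for fair range clustering. In \emph{ICML}, 2023. arXiv:2306.06778.

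\bibitem[Jones et~al.(2020)]{JNN20}
M.~Jones, H.~L. Nguyen, and T.~Nguyen. Fair $k$-centers via maximum matching. In \emph{ICML}, 2020.

\bibitem[Karp et~al.(1987)]{KLRTVV87}
R.~M. Karp, F.~T. Leighton, R.~L. Rivest, C.~D. Thompson, U.~V. Vazirani, and V.~V. Vazirani. Global wire routing in two-dimensional arrays. \emph{Algorithmica}, 2, 1987.

\bibitem[Kleindessner et~al.(2019)]{KAM19}
M.~Kleindessner, P.~Awasthi, and J.~Morgenstern. Fair $k$-center clustering for data summarization. In \emph{ICML}, 2019.

\bibitem[Kozma(2026)]{Koz26}
L.~Kozma. The price of incrementality in $k$-center clustering. arXiv:2606.08713, 2026.

\bibitem[Krishnaswamy et~al.(2011)]{KKNSS11}
R.~Krishnaswamy, A.~Kumar, V.~Nagarajan, Y.~Sabharwal, and B.~Saha. The matroid median problem. In \emph{SODA}, 2011.

\bibitem[Lin et~al.(2010)]{LNRW10}
G.~Lin, C.~Nagarajan, R.~Rajaraman, and D.~P. Williamson. A general approach for incremental approximation and hierarchical clustering. \emph{SIAM Journal on Computing}, 39(8), 2010.

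\bibitem[Mettu and Plaxton(2003)]{MP03}
R.~R. Mettu and C.~G. Plaxton. The online median problem. \emph{SIAM Journal on Computing}, 32(3), 2003.

\bibitem[Nguyen et~al.(2022)]{NNJ22}
H.~L. Nguyen, T.~Nguyen, and M.~Jones. Fair range $k$-center. arXiv:2207.11337, 2022.

\end{thebibliography}
\end{document}
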